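# Tail bounds for stochastic approximation with nested samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal-gradient method that draws a fresh, geometrically larger sample at each iteration converges linearly, with a doubly exponentially small probability of delay. We determine what happens when the old sample is kept and merely enlarged. The objective is convex, the sampled functions are smooth but need not be convex, and the dimension is unrestricted. Every geometric growth rate preserves the doubly exponential tail. The slowest growth that guarantees convergence is $\exp(\pi\sqrt{k/6})$ samples at iteration $k$. For sample sizes $\exp(b\sqrt k)$ we find the exact exponent of the worst-case tail, which agrees with that of fresh sampling if and only if $b\ge\pi/\sqrt3$.

**Key words.** stochastic approximation, proximal gradient, sample reuse, algorithmic stability, tail bounds

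**AMS subject classifications.** 90C15, 90C25, 60E15

## 1. Introduction

There are two ways to increase the sample size in a stochastic gradient method. One can discard the current sample and draw a larger one, or one can add to it. The second is natural when data are loaded gradually or are expensive to obtain. But the gradient is then estimated from the same data that produced the iterate, and the conditional independence behind the usual tail bounds is lost. We ask how fast the sample must grow for this not to matter.

Consider the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad h(x):=f(x)+g(x),\qquad f(x)=\mathbf E\,F(x,Z),
$$

where $f$ is smooth and convex, and $g$ is proper, convex and lower semicontinuous. Let $Z_1,Z_2,\dots$ be a single sequence of independent copies of $Z$, and let $1\le m_0\le m_1\le\cdots$ be deterministic integers. We study the iteration

$$
x_{k+1}=\operatorname{prox}\Big\{x_k-\tfrac1L\big(\nabla f(x_k)+e_k\big)\Big\},\qquad
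\nabla f(x_k)+e_k=\frac1{m_k}\sum_{i=1}^{m_k}\nabla F(x_k,Z_i),
\tag{1.1}
$$

where $\operatorname{prox}(x)=\arg\min_y\{g(y)+\frac L2\|y-x\|^2\}$. We call these samples *nested*, and write $\Delta_k=h(x_k)-\inf h$.

For fresh samples of size proportional to $\beta^{-k}$, Friedlander and Goh [10] give bounds of the form

$$
\Pr(\Delta_k-\rho^k\Delta_0\ge\epsilon)=\mathcal O\big(\exp[-\zeta\epsilon/\max\{\beta,\rho\}^k]\big),
\tag{1.2}
$$

where $\rho<1$ is a rate constant of the error-free method. Let $P_k(\epsilon)$ be the supremum of the probability in (1.2) for nested samples, over all problems of all dimensions that satisfy the assumptions of §1.1. We show that $P_k$ is governed by the *amplification factors*

$$
A_{s,k}:=\prod_{s<t<k}\Big(1+\frac{m_s}{m_t}\Big),\qquad 0\le s<k.
$$

In §3 we prove upper bounds in terms of these factors, and recover (1.2) for every $\beta\in(0,1)$ other than $\rho$. (At $\beta=\rho$ a factor $k$ is lost in the exponent.) In §4 we prove lower bounds in terms of the same factors. The two meet in §5. For $m_k=\lceil\exp(b\sqrt k)\rceil$, convergence is guaranteed if and only if $b\ge\pi/\sqrt6$. Above that value,

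$$
P_k(m_k^{-a})=\exp\big(-m_k^{\theta-a+o(1)}\big)\quad\text{for }0<a<\theta,\qquad
\theta:=\min\Big\{1,\;2-\frac{\pi^2}{3b^2}\Big\}.
\tag{1.3}
$$

Fresh sampling has exponent $1$ for every $b>0$, so a nested sample of size $m$ is worth $m^{\theta+o(1)}$ fresh observations. No schedule, however irregular, improves the constant $\pi/\sqrt6$.

### 1.1. Assumptions and notation

Throughout, the solution set $X^\star$ is nonempty, $x_0\in\operatorname{dom}g$ is deterministic, and the noise $v(x,z):=\nabla F(x,z)-\nabla f(x)$ is measurable with $\mathbf E\,v(x,Z)=0$. There are fixed constants $L,\sigma>0$ and $\tau\ge2$ such that

$$
\|\nabla F(x,z)-\nabla F(y,z)\|\le L\|x-y\|\qquad\text{for all }x,y,z,\tag{1.4a}
$$

$$
\|v(x,z)\|\le\sigma\qquad\text{for all }x\in\operatorname{dom}g\text{ and all }z,\tag{1.4b}
$$

$$
\operatorname{dist}(x,X^\star)\le\tau\,\|x-\operatorname{prox}\{x-\tfrac1L\nabla f(x)\}\|\qquad\text{for all }x.\tag{1.4c}
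$$

Condition (1.4c) is the error bound used in [10], and (1.4b) is the Euclidean form of the bounded-noise condition there. Condition (1.4a) asks each sampled function for the smoothness that [10] asks only of $f$. It does not require these functions to be convex.

Replacing $F$ and $g$ by $L\sigma^{-2}F(\sigma x/L,z)$ and $L\sigma^{-2}g(\sigma x/L)$, **we take $L=\sigma=1$**. For general constants, read $L\epsilon/\sigma^2$ for $\epsilon$. Thus $\|v\|\le1$ on $\operatorname{dom}g$, and $v(\cdot,z)$ is $2$-Lipschitz. We set $\rho=4\tau^2/(1+4\tau^2)$ and $\|X\|_p=(\mathbf E\|X\|^p)^{1/p}$. The letter $C$ denotes an absolute constant that may change between lines. Subscripts indicate any dependence on parameters.

### 1.2. Existing analyses of growing samples

Friedlander and Schmidt [11] and Byrd, Chin, Nocedal, and Wu [5] obtain linear rates in expectation from growing fresh samples. Friedlander and Goh [10] derive (1.2) from a conditional tail bound on $e_k$, which is not available for nested samples. They also show that marginal bounds on the errors yield a tail bound under arbitrary dependence. We follow that second route, and the work lies in proving the marginal bounds.

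Nested samples are used by Daneshmand, Lucchi, and Hofmann [7], Mokhtari and Ribeiro [17], and Dereziński et al. [8]. Their analyses concern convex losses and rest on uniform approximation by sample averages. For general functions satisfying (1.4), uniform approximation requires a sample size that grows with $n$. Marchant and Rubinstein [16] study the adaptive reuse of a growing data set, with guarantees based on differential privacy. Iteration (1.1) has no such protection.

Dimension-free guarantees come from algorithmic stability [3], applied to gradient methods by Hardt, Recht, and Singer [12] and to full-batch descent by Nikolakakis et al. [19]. High-probability versions are given by Bousquet, Klochkov, and Zhivotovskiy [4] and, in Hilbert space, by Nguyen-Cung and Nguyen [18]. For nonconvex losses and step $1/L$, the standard stability estimate doubles at each iteration. Even when averaged over the observations, it is of order at least $2^k/m_k$, so it says nothing unless $m_k\gg2^k$. To our knowledge, no dimension-free guarantee for (1.1) under (1.4) was known for slower growth.

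Our lower bound borrows three devices from work on overfitting with a fixed sample of convex losses, a subject studied for gradient descent by Amir, Koren, and Livni [1]. These are nearly orthogonal directions (Feldman [9]), recording the sample in the iterate (Schliserman, Sherman, and Koren [21]), and interpolating a loss through prescribed trajectories (Livni [14]).

## 2. Proximal gradient with a reused sample

The first lemma reduces the problem to the marginal distributions of the errors. It is a variant of Lemma 2.1 and Theorem 3.1 of [10], the first of which follows Luo and Tseng [15]. A short proof is in Appendix A.

**Lemma 2.1 (From errors to objective values).** *For iteration (1.1),*

$$
\Delta_k-\rho^k\Delta_0\le2\sum_{t<k}\rho^{k-1-t}\|e_t\|^2 .
$$

*If $\|e_t\|_p^2\le p\,\nu_t$ for all $p\ge2$ and $t<k$, then*

$$
\Pr(\Delta_k-\rho^k\Delta_0\ge\epsilon)\le\exp\Big(1-\frac{\epsilon}{11\bar\nu_k}\Big),
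\qquad \bar\nu_k:=\sum_{t<k}\rho^{k-1-t}\nu_t .
$$

**Example 2.2 (Fresh samples).** The lemma holds for any error sequence. With fresh samples, Theorem B.2 allows $\nu_t=C/m_t$, so every schedule with $m_k\to\infty$ guarantees convergence.

For a converse, take $n=1$, $g=0$, $x_0=0$ and $F(x,z)=\frac12x^2-xz$, with $Z$ a random sign. Under either sampling scheme, $x_k$ is the mean of $m=m_{k-1}$ independent signs. Each attainable value $u$ has probability at least $e^{-mu^2}/(m+1)$, by [6, Theorem 11.1.4] and because the relevant relative entropy is at most $u^2$. These values are $2/m$ apart. Therefore

$$
P_k(\epsilon)\ge\frac{\exp(-4m_k\epsilon-8)}{m_k+1}\qquad\text{for }k\ge1,\ 0<\epsilon\le\tfrac12 .
\tag{2.1}
$$

Our upper bounds compare runs that differ in observations introduced at some time $s$. The older observations may amplify this difference, but only in proportion to their current weight.

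**Lemma 2.3 (Expansion due to old observations).** *Let $\omega_i\ge0$ have sum $\vartheta\le1$. For any $z_i$, the map $x\mapsto x-\nabla f(x)-\sum_i\omega_iv(x,z_i)$ is $(1+\vartheta)$-Lipschitz.*

*Proof.* The map equals $(1-\vartheta)(x-\nabla f(x))+\sum_i\omega_i(x-\nabla F(x,z_i))$. The map $x-\nabla f(x)$ is nonexpansive because $f$ is convex with a $1$-Lipschitz gradient. Each $x-\nabla F(x,z_i)$ is $2$-Lipschitz. ∎

The younger observations have had less time to influence the iterate, and their effect will be bounded by their own sensitivities. This produces the following recursion, in which $\xi$ represents the index of an observation.

**Lemma 2.4 (Propagation of sensitivities).** *Let $K,Q\ge1$ and $\eta_t,q_t\ge0$. Suppose that nonnegative measurable functions $u_0=0,u_1,\dots,u_k$ on $(0,\infty)$ satisfy*

$$
u_{t+1}(\xi)\le\Big(1+\eta_t+\frac{\xi}{m_t}\Big)u_t(\xi)+\frac K{m_t}\int_\xi^\infty u_t+\frac{q_t}{m_t}\mathbf 1\{\xi\le Qm_t\}.
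$$

*Then*

$$
\int_0^\infty u_k\le Q^k\exp\Big(\sum_{t<k}\eta_t\Big)\sum_{s<k}q_s(k-s)^{K-1}A_{s,k}.
$$

*Proof.* Let $\mu_t(j)=\int_0^\infty\xi^ju_t(\xi)\,d\xi$. By Tonelli's theorem,

$$
\mu_{t+1}(j)\le(1+\eta_t)\mu_t(j)+\Big(1+\frac K{j+1}\Big)\frac{\mu_t(j+1)}{m_t}+q_t\frac{Q^{j+1}m_t^j}{j+1}.
$$

Expand this inequality backwards from $\mu_k(0)$. Each resulting term is specified by the time $s$ at which the third summand is chosen, and the set $T\subseteq\{s+1,\dots,k-1\}$ of times at which the second is chosen. With $j=|T|$, that term is at most

$$
\exp\Big(\sum_{t<k}\eta_t\Big)\,q_s\,\frac{Q^{j+1}}{j+1}\prod_{i=1}^j\Big(1+\frac Ki\Big)\prod_{t\in T}\frac{m_s}{m_t}.
$$

Bernoulli's inequality gives $\prod_{i\le j}(1+K/i)\le(j+1)^K$, and $j+1\le k-s$. Finally, $\sum_T\prod_{t\in T}(m_s/m_t)=A_{s,k}$. ∎

The constant $K$ affects only a polynomial factor. This is why rough estimates for the younger observations still give exact exponents.

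## 3. Probabilistic bounds for nested samples

The first bound (§3.1) assumes geometric growth and loses only a constant relative to fresh sampling. The second (§3.2) holds for every schedule.

### 3.1. Geometric growth

**Theorem 3.1 (Tail bound for geometric growth).** *Suppose that $m_s/m_t\le\lambda\beta^{t-s}$ for all $s\le t$, where $\beta\in(0,1)$ and $\lambda\ge1$. Then*

$$
\|e_k\|_p\le C_{\lambda,\beta}\sqrt{p/m_k}\qquad\text{for all }p\ge2.
$$

*If $\beta\ne\rho$, there is a $\zeta>0$, depending only on $\lambda,\beta,\tau$, such that*

$$
P_k(\epsilon)\le\exp\big(1-\zeta\epsilon/\max\{\beta,\rho\}^k\big)\qquad\text{for all }k\ge1,\ \epsilon>0.
$$

*If $\beta=\rho$, this holds with $\zeta/k$ in place of $\zeta$.*

*Proof.* For $i\ge1$, let $y^i_t$ be the run that retains only the noise of $Z_1,\dots,Z_{i-1}$:

$$
y_0^i=x_0,\qquad y^i_{t+1}=\operatorname{prox}\Big\{y^i_t-\nabla f(y^i_t)-\frac1{m_t}\sum_{j<i,\ j\le m_t}v(y^i_t,Z_j)\Big\}.
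$$

Put $D_t(i)=\|x_t-y^i_t\|_p$. For fixed $t$, the vectors $v(y^j_t,Z_j)$ are martingale differences in $j$, of norm at most $1$. By Theorem B.2 and the Lipschitz continuity of $v$,

$$
\Big\|\sum_{j=i}^{m_t}v(x_t,Z_j)\Big\|_p\le C\sqrt{pm_t}+2\sum_{j\ge i}D_t(j).
\tag{3.1}
$$

If $i>m_t$, then $D_{t+1}(i)=0$. Otherwise, nonexpansiveness of the proximal map, Lemma 2.3 and (3.1) give

$$
D_{t+1}(i)\le\Big(1+\frac{i-1}{m_t}\Big)D_t(i)+\frac2{m_t}\sum_{j\ge i}D_t(j)+\frac{C\sqrt{pm_t}}{m_t}.
$$

Set $u_t(\xi)=D_t(\lceil\xi\rceil)$. For $\xi\in(i-1,i]$, we have

$$
\sum_{j\ge i}D_t(j)=(\xi-i+1)u_t(\xi)+\int_\xi^\infty u_t
\quad\text{and}\quad i-1+2(\xi-i+1)\le\xi+1 .
$$

Thus Lemma 2.4 applies with $K=2$, $Q=1$, $\eta_t=1/m_t$ and $q_t=C\sqrt{pm_t}$. Both $\sum_t1/m_t$ and $\log A_{s,k}$ are at most $\lambda/(1-\beta)$, so

$$
\sum_jD_k(j)\le Ce^{2\lambda/(1-\beta)}\sqrt{\lambda pm_k}\,\sum_{j\ge1}j\beta^{j/2}.
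$$

Inequality (3.1) with $i=1$ and $t=k$ now bounds $\|e_k\|_p$. The tail bounds follow from Lemma 2.1 with $\nu_t=C_{\lambda,\beta}\beta^t$. ∎

### 3.2. Arbitrary growth

In the preceding proof, $A_{s,k}$ multiplies a perturbation of size $m_s^{-1/2}$. The sharp threshold requires it to multiply one of size about $m_s^{-1}$, at every confidence level. For $\delta\in[0,\frac12]$, define

$$
A_k(\delta)=\max\{A_{s,k}: s<k,\ m_s\ge\delta m_k\},\qquad\Lambda_k=k+\lceil\log_2m_k\rceil+4,
$$

where an empty maximum is zero.

**Theorem 3.2 (Error bound for arbitrary growth).** *For all $p\ge2$ and $\delta\in[0,\frac12]$,*

$$
\|e_k\|_p\le2\delta+C\Lambda_k^7\sqrt p\,\Big(\frac1{\sqrt{m_k}}+\frac{A_k(\delta)}{m_k}\Big).
$$

The proof deletes $M$ random observations of similar age and reweights their neighbors, as in the delete-$d$ jackknife [22]. For every realization of the data, this perturbs the gradient by only $\mathcal O(\sqrt M/m_t)$ on average. The last part telescopes over dyadic block sizes, a device used for stable algorithms in [4].

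*Proof.* Write $m=m_k$, $\Lambda=\Lambda_k$, $\eta=1/\Lambda\le\frac14$ and $N=\lceil4p\Lambda^3\rceil$.

**Part 1 (Strata).** Start with the indices $1,\dots,m$. While the number $n'$ of remaining indices is at least $\max\{2N\Lambda,2\delta m\}$, split off the last $\lfloor\eta n'\rfloor$ of them. List the resulting strata in increasing order as $I_r=\{n_{r-1}+1,\dots,n_r\}$, $r=1,\dots,J$, with $n_J=m$. Their sizes are nondecreasing, and

$$
2N\le|I_r|\le2\eta n_{r-1},\qquad J\le2\Lambda^2,\qquad \frac{n_0}m\le2\delta+\sqrt{\frac{2N\Lambda}m}.
\tag{3.2}
$$

The bound on $J$ follows from $n_{r-1}\le(1-\eta/2)n_r$. If $J=0$, then $\|e_k\|\le1=n_0/m$ and we are done. Otherwise $n_0\ge\delta m$.

Give each stratum a uniformly random ordering, independent of the data and of the other orderings. Let $\mathbf E_o$ denote expectation over the orderings alone, and define

$$
[\![X]\!]=\big\|\,\mathbf E_o\|X\|\,\big\|_p,\qquad V_I(x)=\frac1{|I|}\sum_{i\in I}v(x,Z_i).
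$$

The first of these is a norm, and $[\![X]\!]\le\|X\|_p$.

We need two estimates. In both, $B$ is a set of $M\ge N$ indices determined by the orderings, and all points lie in $\operatorname{dom}g$. First, if $B$ is a uniform $M$-subset of $I$, the variance formula for sampling without replacement gives, for fixed vectors $a_i$,

$$
\mathbf E_o\Big\|\frac1M\sum_{i\in B}a_i-\frac1{|I|}\sum_{i\in I}a_i\Big\|\le\frac{\max_i\|a_i\|}{\sqrt M}.
\tag{3.3}
$$

Hence, if $B$ is uniform in $I$ conditionally on the data and on $I,x,x'$, then

$$
[\![(V_I-V_B)(x)-(V_I-V_B)(x')]\!]\le2\eta\sqrt{N/M}\,[\![x-x']\!],
\tag{3.4}
$$

because $\eta\sqrt N\ge1$. Second, if for each choice of orderings $y$ and $y'$ depend only on $(Z_i)_{i\notin B}$, then

$$
[\![V_B(y)-V_B(y')]\!]\le2\eta\sqrt{N/M}\,[\![y-y']\!]+2/m.
\tag{3.5}
$$

To see this, condition on the orderings and on $(Z_i)_{i\notin B}$. By Theorem B.2, the event $\mathcal E$ that $\|V_B(y)-V_B(y')\|>2\eta\sqrt{N/M}\,\|y-y'\|$ has probability at most $2e^{-\eta^2N/2}\le m^{-p}$. On $\mathcal E$ the difference has norm at most $2$, and $[\![\mathbf 1_{\mathcal E}]\!]\le1/m$.

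**Part 2 (Sensitivity to deletion).** Fix an integer $M\ge N$, and call a stratum *eligible* if $|I_r|\ge2M$. Every stratum after an eligible one is eligible. Let $B_r$ consist of the first $M$ indices in the ordering of $I_r$. To *thin* an eligible stratum is to assign weight $\omega_i=0$ on $B_r$ and weight $\omega_i=|I_r|/(|I_r|-M)$ on the rest. This preserves its total weight.

For a set $U$ of eligible strata, let $x^U_t$ be the run from $x_0$ whose error at a point $x$ is $m_t^{-1}\sum_{i\le m_t}\omega_iv(x,Z_i)$, where the strata in $U$ are thinned and all other weights are $1$. Define

$$
\gamma_t(r)=\max_U\,[\![x_t^U-x_t^{U\cup\{r\}}]\!],
$$

where $U$ ranges over the sets of eligible strata that precede $r$.

If $m_t\le n_{r-1}$, then $\gamma_{t+1}(r)=0$. Suppose that $m_t>n_{r-1}$, fix $U$, and put $x=x^U_t$ and $x'=x_t^{U\cup\{r\}}$. We split the difference between the two arguments of the proximal map into three contributions.

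*(a) The exact gradient step and the indices $i\le n_{r-1}$.* Both runs use the same weights here, of total $n_{r-1}$. By Lemma 2.3 the contribution is at most $(1+n_{r-1}/m_t)\gamma_t(r)$.

*(b) The stratum $I_r$.* With $\omega_i$ its thinned weights, the contribution is, up to sign,

$$
\frac1{m_t}\sum_{i\in I_r,\ i\le m_t}\Big[(1-\omega_i)v(x,Z_i)+\omega_i\big(v(x,Z_i)-v(x',Z_i)\big)\Big].
$$

Because $|I_r|\le2\eta m_t$, the second summands contribute at most $4\eta\gamma_t(r)$. The first summands add up to $M/(1-M/|I_r|)\le2M$ times the difference of averages in (3.3), with $a_i=v(x,Z_i)\mathbf 1\{i\le m_t\}$. The point $x$ does not depend on the ordering of $I_r$, so they contribute at most $2\sqrt M/m_t$.

*(c) The strata $I_j$ with $j>r$.* At most one of these is only partly contained in $\{1,\dots,m_t\}$, and it contributes at most $4\eta\gamma_t(r)$. For a wholly contained stratum, put $y=x_t^{U\cup\{j\}}$ and $y'=x_t^{U\cup\{r,j\}}$. These points do not depend on $(Z_i)_{i\in B_j}$, and both $[\![x-y]\!]$ and $[\![x'-y']\!]$ are at most $\gamma_t(j)$. Thus

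$$
\begin{aligned}
[\![V_{I_j}(x)-V_{I_j}(x')]\!]
&\overset{(i)}{\le}2\eta\gamma_t(r)+4\gamma_t(j)+[\![V_{B_j}(y)-V_{B_j}(y')]\!]\\
&\overset{(ii)}{\le}4\eta\gamma_t(r)+5\gamma_t(j)+2/m,
\end{aligned}
$$

where $(i)$ uses (3.4) and the Lipschitz continuity of $v$, and $(ii)$ uses (3.5) and $[\![y-y']\!]\le\gamma_t(r)+2\gamma_t(j)$. This stratum enters with weight $|I_j|/m_t$.

Adding the three contributions gives

$$
\gamma_{t+1}(r)\le\Big(1+12\eta+\frac{n_{r-1}}{m_t}\Big)\gamma_t(r)+\frac5{m_t}\sum_{j>r}|I_j|\gamma_t(j)+\frac{4\sqrt M}{m_t}\mathbf 1\{n_{r-1}<m_t\}.
$$

Let $u_t=\gamma_t(r)$ on $(n_{r-1},n_r]$ for eligible $r$, and let $u_t=0$ elsewhere. The condition $n_{r-1}<m_t$ implies $n_r\le(1+2\eta)m_t$ and $m_t\ge\delta m$. Therefore Lemma 2.4 applies with $K=5$, $Q=1+2\eta$, $\eta_t=12\eta$ and $q_t=4\sqrt M\,\mathbf 1\{m_t\ge\delta m\}$. Since $k\eta\le1$, it yields

$$
\sum_{r:\ |I_r|\ge2M}|I_r|\,[\![x_k-x_k^{\{r\}}]\!]\le Ck^5\sqrt M\,A_k(\delta).
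\tag{3.6}
$$

**Part 3 (Telescoping).** Fix a stratum $I_r$. Let $M_l=2^lN$ for $l=0,\dots,H$, where $H$ is the largest integer with $2M_H\le|I_r|$. Then $H<\Lambda$ and $M_H>|I_r|/4$. Let $B^l$ be the first $M_l$ indices in the ordering of $I_r$, and let $y_l$ be the $k$th iterate when only $I_r$ is thinned, with $M=M_l$. Put

$$
d_l(r)=[\![x_k-y_l]\!],\qquad W_l=V_{B^l}(x_k)-V_{B^l}(y_l).
$$

Then $[\![W_0]\!]\le2d_0(r)$, and

$$
W_{l+1}-W_l=\big[(V_{B^{l+1}}-V_{B^l})(x_k)-(V_{B^{l+1}}-V_{B^l})(y_{l+1})\big]+\big[V_{B^l}(y_l)-V_{B^l}(y_{l+1})\big].
$$

The point $y_{l+1}$ depends on the ordering only through the set $B^{l+1}$, so (3.4) applies to the first bracket. Neither $y_l$ nor $y_{l+1}$ uses the observations in $B^l$, so (3.5) applies to the second. Hence

$$
[\![W_{l+1}-W_l]\!]\le4\eta\,2^{-l/2}\big(d_l(r)+d_{l+1}(r)\big)+2/m.
$$

Now write $V_{I_r}(x_k)=(V_{I_r}-V_{B^H})(x_k)+W_H+V_{B^H}(y_H)$. Bound the first term by (3.3) and the last by Theorem B.2 to get

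$$
[\![V_{I_r}(x_k)]\!]\le C\sqrt{p/|I_r|}+2d_0(r)+C\eta\sum_{l\le H}2^{-l/2}d_l(r)+2\Lambda/m.
$$

Multiply by $|I_r|/m$ and sum over $r$, applying (3.6) at each of the at most $\Lambda=1/\eta$ levels. The indices $i\le n_0$ contribute at most $n_0/m$ to $e_k$, and $[\![e_k]\!]=\|e_k\|_p$. Therefore

$$
\|e_k\|_p\le\frac{n_0}m+C\sqrt{\frac{pJ}m}+\frac{Ck^5\sqrt N\,A_k(\delta)}m+\frac{2\Lambda}m .
$$

The result follows from (3.2) and the definition of $N$. ∎

## 4. From amplification to lower bounds

We now show that the amplification in Theorem 3.2 can occur. One block of variables records the sample. At time $s+1$ the losses read this record and move a second block slightly, in a direction that identifies the first $m_s$ observations. Those observations then push further in that direction at every step. The parameter $d$ trades probability against the size of the first move.

**Theorem 4.1 (Lower bound on the tail).** *For each $\alpha\in(0,1)$ there is a $c_\alpha>0$ with the following property. Let $0\le s\le k-3$ and $m=m_k\ge2$, and let $0\le d<m$ be an integer. There is a problem of dimension at most $C_\alpha(m\log m+\log k)$ that satisfies the assumptions of §1.1, has $\Delta_0=0$, and for which*

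$$
\Delta_k\ge c_\alpha\Big(\frac{m_s}m\Big)^4\min\Big\{1,\ \frac{(d+1)A_{s,k}^{2\alpha}}{(km)^2}\Big\}
$$

*with probability at least $(1-1/m)(3m^3)^{-d}$.*

*Proof.* **Part 1 (Good histories).** Let $N=m^3$, and let $Z$ be uniform on the signed coordinate vectors $\pm z_1,\dots,\pm z_N$ of $\mathbb R^N$. Call a history $(Z_1,\dots,Z_m)$ *simple* if it uses $m$ distinct coordinates. This has probability at least $1-1/m$. Conditionally on this event, the *signature* $S=Z_1+\dots+Z_{m_s}$ is uniform over the vectors in $\{0,\pm1\}^N$ with $m_s$ nonzero entries.

Choose a maximal family $\mathcal C$ of signatures, any two of which differ in more than $d$ coordinates. At most $(3N)^d$ signatures differ from a given one in $d$ or fewer coordinates, so $\mathcal C$ contains at least a fraction $(3N)^{-d}$ of all signatures. Call a history *good* if it is simple and $S\in\mathcal C$. Good histories have at least the stated probability.

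**Part 2 (The record).** Let $c=1/(4k)$, and for $0\le t\le k$ put

$$
r_t=c\sum_{j<t}\frac1{m_j}\sum_{i\le m_j}Z_i=:\sum_{i\le m}a_{t,i}Z_i .
$$

Then $\|r_t\|\le\frac14$. We claim that for two good histories, the second marked by primes,

$$
\|r_{s+1}-r'_t\|\ge c\sqrt{d+1}/m\qquad\text{unless }t=s+1\text{ and }S=S'.
\tag{4.1}
$$

For $t=s+1$, this holds because $r_{s+1}$ has sign pattern $S$ and its nonzero entries have magnitude at least $c/m$. For $t\ne s+1$, note that each coefficient vector $a_t$ is nonnegative and nonincreasing in $i$, and that $\|r_t\|=\|a_t\|$. The rearrangement inequality gives $\langle r_{s+1},r'_t\rangle\le\langle a_{s+1},a_t\rangle$. Hence $\|r_{s+1}-r'_t\|\ge\|a_{s+1}-a_t\|\ge c/\sqrt m$, which proves (4.1) because $d+1\le m$.

There are at most $(k+1)(2N)^m$ possible records, including $r_0=0$. Apply Theorem B.3 to these vectors together with $z_1,\dots,z_N$, and let $\Pi$ be the resulting map. Put $w_t=\Pi r_t$. Then $\|\Pi z_j\|\le1$ and $\|w_t\|\le\frac14$, and the vectors $w_t$ satisfy (4.1) with right-hand side

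$$
D:=\sqrt{d+1}/(8km).
$$

**Part 3 (The trajectories).** Let $\varepsilon=(1-\alpha^2)/4$. Choose unit vectors $u_S$, $S\in\mathcal C$, with $|\langle u_S,u_{S'}\rangle|\le\varepsilon$ for $S\ne S'$. By Hoeffding's inequality and a union bound, normalized random sign vectors of dimension $\mathcal O(\varepsilon^{-2}m\log m)$ have this property with positive probability. For a parameter $\kappa>0$, define

$$
\lambda_0=0,\qquad\lambda_{t+1}=\lambda_t+\frac{m_s}{m_t}\kappa_t,\qquad
\kappa_t=\begin{cases}\kappa&\text{if }t=s+1,\\ \alpha\lambda_t&\text{otherwise.}\end{cases}
$$

Thus $\lambda_t=0$ for $t\le s+1$. Because $1+\alpha\xi\ge(1+\xi)^\alpha$,

$$
R:=\lambda_{k-1}=\kappa\frac{m_s}{m_{s+1}}\prod_{t=s+2}^{k-2}\Big(1+\alpha\frac{m_s}{m_t}\Big)\ge\frac\kappa4\cdot\frac{m_s}m\,A_{s,k}^\alpha .
$$

Take $\kappa$ as large as possible subject to $5\kappa^2\le(1-\alpha^2)D^2$ and $R\le\frac14$. Then, for some $c'_\alpha>0$,

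$$
R\ge c'_\alpha\,\frac{m_s}m\min\Big\{1,\ \frac{\sqrt{d+1}\,A_{s,k}^\alpha}{km}\Big\}.
\tag{4.2}
$$

The intended iterates of a good history are $\hat x_t=(w_t,\lambda_tu_S)$ for $0\le t<k$.

**Part 4 (Interpolation).** Fix $j\le N$. At each intended iterate $\hat x=\hat x_t$, prescribe the gradient $G=(0,\langle S,z_j\rangle\kappa_tu_S)$ and the value $\frac12\langle G,\hat x\rangle$. For these values, the hypothesis of Theorem B.4 follows from

$$
2\,\big|\langle G',\hat x\rangle-\langle G,\hat x'\rangle\big|+\|G-G'\|^2\le\|\hat x-\hat x'\|^2 .
\tag{4.3}
$$

We check (4.3) for all pairs of good histories and times $t,t'$. Write $\lambda=\lambda_t$ and $\lambda'=\lambda_{t'}$.

1. *Neither time is $s+1$, and $S=S'$.* The first term vanishes and the second is at most $\alpha^2(\lambda-\lambda')^2$.

2. *Neither time is $s+1$, and $S\ne S'$.* The two terms are at most $2\varepsilon(\lambda^2+\lambda'^2)$ and $(\alpha^2+\varepsilon)(\lambda^2+\lambda'^2)$. The right-hand side is at least $(1-\varepsilon)(\lambda^2+\lambda'^2)$, which is their sum.

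3. *Both times are $s+1$.* The left-hand side vanishes if $S=S'$. Otherwise it is at most $4\kappa^2\le D^2\le\|\hat x-\hat x'\|^2$.

4. *Exactly one time, say $t$, is $s+1$.* Then $\lambda=0$, and the left-hand side is at most
$$
2\kappa\lambda'+(\kappa+\alpha\lambda')^2\le\kappa^2+4\kappa\lambda'+\alpha^2\lambda'^2\le\frac{5\kappa^2}{1-\alpha^2}+\lambda'^2\le D^2+\lambda'^2\le\|\hat x-\hat x'\|^2 .
$$

Inequality (4.3) also shows that the prescriptions agree wherever two intended iterates coincide. Theorem B.4 therefore gives a function $\phi_j$ with a $1$-Lipschitz gradient that matches them all. In particular $\nabla\phi_j(0)=0$.

**Part 5 (The problem).** For $x=(w,y)$, define

$$
F(x,\pm z_j)=\mp\big[c\langle\Pi z_j,w\rangle+\phi_j(x)\big],\qquad
g(x)=\begin{cases}\frac12(\|y\|-R)_+^2&\text{if }\|w\|\le\frac14,\ \|y\|\le2R,\\+\infty&\text{otherwise,}\end{cases}
$$

and take $x_0=0$. Then $f\equiv0$, and (1.4a) holds. On $\operatorname{dom}g$ we have $\|\nabla F\|\le c+\|x\|\le1$, which is (1.4b). The solution set is $\{\|w\|\le\frac14,\ \|y\|\le R\}$. The proximal map projects $w$ onto its ball and moves $y$ at least halfway to the ball of radius $R$, so (1.4c) holds with $\tau=2$.

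On a good history, $\langle S,Z_i\rangle$ equals $1$ for $i\le m_s$ and $0$ for $m_s<i\le m$. Also $\kappa_t=0$ for $t\le s$. Hence the sampled gradient step maps $\hat x_t$ to $(w_{t+1},\lambda_{t+1}u_S)$. For $t\le k-2$ this point lies in $X^\star$ and is fixed by the proximal map, so $x_{k-1}=\hat x_{k-1}$. In the last step, the proximal map halves the excess $\lambda_k-R=\alpha Rm_s/m_{k-1}$. Therefore $\Delta_k=\frac18(\alpha Rm_s/m_{k-1})^2$, and (4.2) completes the proof. ∎

**Example 4.2 (Slow geometric growth).** Let $m_t=\lceil\beta^{-t}\rceil$, and let $\chi=\log(1/\beta)$ tend to zero. Take $k=\lceil\chi^{-2}/10\rceil$ and $s=k-\lceil1/\chi\rceil$. Then $m_s/m_k\to1/e$ and $\log m_k\sim0.1/\chi$, while eventually $\log A_{s,k}\ge0.3/\chi$. Theorem 4.1 with $\alpha=\frac12$ and $d=0$ gives $P_k(\epsilon)\ge\frac12$ for an absolute constant $\epsilon>0$. Thus the constant in Theorem 3.1 must satisfy $\zeta\le Ce^{-0.1/\chi}$. The exponential dependence on $1/(1-\beta)$ in that proof cannot be avoided.

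## 5. Convergence rates for slowly growing samples

Say that a schedule *guarantees convergence* if $P_k(\epsilon)\to0$ for every $\epsilon>0$. The constant $\pi$ enters through

$$
\psi(\xi)=\log(1+e^{-\xi}),\qquad\Phi(W)=\int_0^W\psi,\qquad\Phi(\infty)=\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}=\frac{\pi^2}{12},
$$

because $\log A_{s,k}$ is, after scaling, a Riemann sum for this integral.

**Theorem 5.1 (Threshold and tail exponent).** *Let $m_k=\lceil\exp(b\sqrt k)\rceil$ with $b>0$, and let $\theta$ be as in (1.3). Then the following hold.*

1. *[Threshold] The schedule guarantees convergence if and only if $b\ge\pi/\sqrt6$. For smaller $b$, there is an $\epsilon>0$ with $P_k(\epsilon)\to1$.*

2. *[Tail exponent] Let $b>\pi/\sqrt6$, and let $\epsilon_k\to0$ with $\epsilon_k=m_k^{-a+o(1)}$, where $0\le a<\theta$. Then*
$$
P_k(\epsilon_k)=\exp\big(-m_k^{\theta-a+o(1)}\big).
$$

*Proof.* For finite $W>0$, let $s=k-\lceil2W\sqrt k/b\rceil$. By Lemma B.1(b),

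$$
m_s/m_k\to e^{-W}\qquad\text{and}\qquad A_{s,k}^{2\alpha}/m_k^2=m_k^{4\alpha\Phi(W)/b^2-2+o(1)}.
\tag{5.1}
$$

The exponent $4\alpha\Phi(W)/b^2-2$ increases to $\pi^2/(3b^2)-2$ as $\alpha\uparrow1$ and $W\uparrow\infty$. Note also that every power of $k$ is $m_k^{o(1)}$.

**Part 1 (Threshold).** If $b<\pi/\sqrt6$, fix $\alpha$ and $W$ so that the exponent in (5.1) is positive. Theorem 4.1 with $d=0$ gives $P_k(\frac12c_\alpha e^{-4W})\ge1-1/m_k$ for all large $k$.

If $b\ge\pi/\sqrt6$, fix $\delta\in(0,\frac12]$. By Lemma B.1(a), $A_k(\delta)\le C_bm_k^{\gamma}$ with $\gamma=2\Phi(\log(2/\delta))/b^2<1$. Theorem 3.2 then gives $\|e_k\|_2\le2\delta+o(1)$, uniformly over all problems. Because $\delta$ is arbitrary, $\mathbf E\|e_k\|^2\to0$ uniformly. The first inequality of Lemma 2.1 and Markov's inequality give $P_k(\epsilon)\to0$.

**Part 2 (Tail exponent).** Theorem 3.2 and Lemma B.1(a), both with $\delta=0$, allow $\nu_t=C_bk^{14}m_t^{-\theta}$ for $t<k$. Because $m_k/m_t\le2\exp(b\sqrt{k-t})$, we have $\bar\nu_k\le C_{b,\tau}k^{14}m_k^{-\theta}$. Lemma 2.1 yields the nonasymptotic bound

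$$
P_k(\epsilon)\le\exp\Big(1-\frac{\epsilon\,m_k^\theta}{C_{b,\tau}\,k^{14}}\Big)\qquad\text{for all }k\ge1,\ \epsilon>0,
$$

which gives the required upper bound on $P_k(\epsilon_k)$.

If $\theta=1$, the lower bound follows from (2.1). If $\theta<1$, take $\xi>0$ with $\theta+2\xi<1$. By (5.1) we can fix $\alpha$ and $W$ so that $A_{s,k}^{2\alpha}/m_k^2\ge m_k^{-\theta-\xi}$ for large $k$. Apply Theorem 4.1 with $d=\lfloor m_k^{\theta-a+2\xi}\rfloor<m_k$. The resulting gap is at least a positive constant times $\min\{1,m_k^{-a+\xi}/k^2\}$, which eventually exceeds $\epsilon_k$. Its probability is at least $\exp(-m_k^{\theta-a+2\xi+o(1)})$. Let $\xi\downarrow0$. ∎

One might hope to pass below the threshold by growing the sample in bursts. The last result rules this out.

**Theorem 5.2 (No slower schedule).** *Every nondecreasing schedule that guarantees convergence satisfies*

$$
\liminf_{k\to\infty}\frac{\log m_k}{\sqrt k}\ge\frac{\pi}{\sqrt6}.
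$$

*Proof.* By (2.1), $m_k\to\infty$. Fix $\alpha\in(0,1)$ and a finite $W>0$. Suppose that $s\le k-3$, $2\le m_k\le e^Wm_s$ and $A_{s,k}^\alpha\ge km_k$. Then Theorem 4.1 with $d=0$ gives $P_k(c_\alpha e^{-4W})\ge\frac12$, which can happen for only finitely many $k$. Put $l_t=\log m_t$. It follows that, for some constant $C'$ independent of $s$ and $k$,

$$
\sum_{t=s}^k\psi(l_t-l_s)\le\frac{l_k+\log(k+1)}\alpha+C'\qquad\text{whenever }s\le k\text{ and }l_k\le l_s+W.
\tag{5.2}
$$

Fix a horizon $T$, and define

$$
U(\xi)=\sum_{t=0}^T\psi(l_t-\xi)\,\mathbf 1\{0\le l_t-\xi\le W\}.
$$

This function vanishes outside $[-W,l_T]$ and has integral $(T+1)\Phi(W)$. The indices that contribute to $U(\xi)$, if there are any, form an interval $s,\dots,k$ with $\xi\le l_s\le l_k\le\xi+W$. Because $\psi$ is decreasing, (5.2) gives

$$
U(\xi)\le\frac{\xi+W+\log(T+1)}\alpha+C'\qquad\text{for }\xi\in[-W,l_T].
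$$

Integrate and complete the square to obtain

$$
(T+1)\Phi(W)\le\frac{\big(l_T+\mathcal O(\log T)\big)^2}{2\alpha}.
$$

Hence $\liminf l_T^2/T\ge2\alpha\Phi(W)$. Let $\alpha\uparrow1$ and $W\uparrow\infty$. ∎

Thus a schedule that guarantees convergence performs at most $(6/\pi^2+o(1))\log^2m$ iterations on its first $m$ observations, and Theorem 5.1 shows that this number is attained.

These are worst-case statements. The problem constructed in §4 depends on $k$, and it uses both the nonconvexity of the sampled functions and the flat directions that (1.4c) permits. We do not determine the threshold for a fixed modulus of strong convexity, or for sampling without replacement.

## Appendix A. Proof of Lemma 2.1

Write $x=x_t$, $x^+=x_{t+1}$, $e=e_t$ and $D=\|x^+-x\|$. The point $x^+$ minimizes the $1$-strongly convex function $g(y)+\langle\nabla f(x)+e,y-x\rangle+\frac12\|y-x\|^2$. Together with the smoothness and convexity of $f$, this gives

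$$
h(x^+)\le h(y)+\langle e,y-x^+\rangle+\tfrac12\|y-x\|^2-\tfrac12\|y-x^+\|^2\qquad\text{for all }y.
$$

Taking $y=x$ and using $\|e\|D\le\|e\|^2+D^2/4$ gives

$$
D^2\le4(\Delta_t-\Delta_{t+1})+4\|e\|^2 .
$$

By (1.4c) and nonexpansiveness of the proximal map, $\operatorname{dist}(x,X^\star)\le\tau(D+\|e\|)$. Taking $y$ to be the projection of $x$ onto $X^\star$ therefore gives

$$
\Delta_{t+1}\le\tfrac12\|e\|^2+\tau^2(D^2+\|e\|^2)\le4\tau^2(\Delta_t-\Delta_{t+1})+(5\tau^2+\tfrac12)\|e\|^2 .
$$

Hence $\Delta_{t+1}\le\rho\Delta_t+2\|e_t\|^2$, and the first claim follows by induction.

Let $X=2\sum_{t<k}\rho^{k-1-t}\|e_t\|^2$. By Minkowski's inequality, $\|X\|_q\le4q\bar\nu_k$ for all $q\ge1$. Set $q=\epsilon/(11\bar\nu_k)$. If $q<1$, the second claim is trivial. Otherwise Markov's inequality gives $\Pr(X\ge\epsilon)\le(4/11)^q\le\exp(-q)$. ∎

## Appendix B. Auxiliary results

The first lemma adapts the classical estimate $\log\prod_{j\ge1}(1+e^{-j\chi})\sim\pi^2/(12\chi)$ from the theory of partitions.

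**Lemma B.1.** *Let $m_k=\lceil\exp(b\sqrt k)\rceil$.*

*(a) For $\delta\in[0,\frac12]$ and $W=\log(2/\delta)\le\infty$, we have $A_k(\delta)\le C_b\,m_k^{2\Phi(W)/b^2}$.*

*(b) For fixed $W\in(0,\infty)$ and $s=k-\lceil2W\sqrt k/b\rceil$, we have $m_s/m_k\to e^{-W}$ and $A_{s,k}=m_k^{2\Phi(W)/b^2+o(1)}$.*

*Proof.* Let $k\ge1$ and $\chi=b/(2\sqrt k)$. For $s<t\le k$ we have $b(\sqrt t-\sqrt s)\ge\chi(t-s)$, and so

$$
m_s/m_t\le e^{-\chi(t-s)}+e^{-b\sqrt t}.
$$

If $m_s\ge\delta m_k$, then $2e^{b\sqrt s}\ge\delta e^{b\sqrt k}$, which implies $\chi(k-s)\le W$. Because $\psi$ is decreasing,

$$
\log A_{s,k}\le\sum_{j=1}^{k-s-1}\psi(j\chi)+\sum_{t\ge1}e^{-b\sqrt t}\le\frac{\Phi(W)}\chi+C_b .
$$

Part (a) follows from $1/\chi\le(2/b^2)\log m_k$. In part (b), $s/k\to1$ and $\chi(k-s)\to W$. Thus $m_s/m_{s+j}=(1+o(1))e^{-j\chi}$ uniformly for $j\le k-s$, and $\chi\log A_{s,k}\to\Phi(W)$ by convergence of Riemann sums. ∎

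**Theorem B.2 (Pinelis [20, Theorem 3.5]).** *Let $X_1,\dots,X_M$ be martingale differences in a Euclidean space with $\|X_i\|\le B$. Then, for $r\ge0$,*

$$
\Pr\Big(\Big\|\sum_iX_i\Big\|>rB\Big)\le2\exp\Big(-\frac{r^2}{2M}\Big).
$$

*Consequently, $\|\sum_iX_i\|_p\le CB\sqrt{pM}$ for $p\ge2$.*

**Theorem B.3 (Johnson and Lindenstrauss [13]).** *For every finite set $X\subset\mathbb R^N$ with $|X|\ge2$, there is a linear map $\Pi$ into a Euclidean space of dimension at most $C\log|X|$ such that*

$$
\tfrac12\|x-x'\|\le\|\Pi x-\Pi x'\|\le\|x-x'\|\qquad\text{for all }x,x'\in X.
$$

**Theorem B.4 (Wells [23]; see [2, Theorem 3.4]).** *Let $E\subset\mathbb R^n$, and suppose that $\phi:E\to\mathbb R$ and $G:E\to\mathbb R^n$ satisfy*

$$
\phi(x')\le\phi(x)+\tfrac12\langle G(x)+G(x'),x'-x\rangle+\tfrac14\|x-x'\|^2-\tfrac14\|G(x)-G(x')\|^2
$$

*for all $x,x'\in E$. Then $\phi$ extends to a differentiable function on $\mathbb R^n$ whose gradient is $1$-Lipschitz and equals $G$ on $E$.*
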